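# Multi-sensor Remote State Estimation under Coordination: the Exact Stability Region with Private Acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors observe independent unstable linear processes and report over one memoryless channel, using finitely many power levels. Each sensor learns only whether its own packets arrive, and a mediator that observes nothing may send coordination signals. Assuming that interference never helps and that total loss is always possible, we prove that bounded mean-square error is achievable if and only if an explicit linear program has positive value. The condition is the same for all positive energy budgets. Its necessity extends to event-triggered transmission when each process is estimated from its own packets. For a collision channel with erasure probability $p$ and spectral radii $\rho_1\ge\dots\ge\rho_N>1$, the condition is $p\prod_k\rho_k^{2/k}<1$. We also treat selfish sensors that interfere pairwise and can each be destabilized by the others. For acknowledgement-based strategies, every Pareto-optimal vector of long-run average errors is then attained at an exact correlated equilibrium.

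## 1. Introduction

In a cyber-physical system, many sensors often share a single wireless channel. If a monitored process is unstable, its remote estimation error grows exponentially between packet arrivals. The first design question is therefore whether any transmission policy keeps all the errors bounded.

The answer is known when one decision maker controls the channel. A single smart sensor with loss probability $p$ and spectral radius $\rho$ needs $p\rho^2<1$, see Schenato (2008). Liu et al. (2021) found the exact condition for several processes served by a central scheduler over Markov channels. For one memoryless channel it reduces to $p\max_i\rho_i^2<1$. Pezzutto et al. (2021) gave sufficient conditions for centralized power allocation under interference. For decentralized access, Gatsis et al. (2018) designed stationary random access policies that meet prescribed Lyapunov decrease rates. To our knowledge, no exact condition is available for general decentralized policies. Such policies may use their entire histories and may signal to one another through interference.

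Decentralized sensors may also be selfish. Li et al. (2014) modeled their competition as a game with an inefficient Nash equilibrium. Ding et al. (2017) proposed a remedy based on the correlated equilibrium (CE) of Aumann (1974), in which a mediator that knows nothing about the system broadcasts a signal. They studied the one-step game under a two-parameter family of correlation policies. This leaves open what such a mediator can achieve in the long run, and whether the sensors will accept the best it can offer.

The contributions of this paper, under the model of Section 2, are as follows.

- We determine the exact stability region when each sensor sees only its own acknowledgements. A periodic public signal achieves the whole region with any positive energy budgets.
- For the collision channel we obtain the closed form $p\prod_k\rho_k^{2/k}<1$. With equal spectral radii and $\delta=\ln\rho^2/\ln(1/p)$ small, the signal supports $\Theta(e^{1/\delta})$ sensors. If stability must be uniform in the sensors' switch-on times, protocols without a common signal or clock support only $O(\delta^{-1}\ln^2(1/\delta))$.
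- Under a strong-interference assumption, which the collision channel satisfies, every Pareto-optimal outcome of the long-run game is the outcome of an exact CE.

Several ingredients have earlier origins. Keeping silent after a success is the idea of age-threshold access, see Chen et al. (2019) and Yavascan and Uysal (2021). Following a protocol along its all-failure history is standard in contention resolution, see Newport (2014). Cai et al. (2026) separate global from local clocks for latency in that setting. The logarithmic cost of isolating one member of an unknown set appears in Bar-Yehuda et al. (1992), Demaine et al. (2008) and Cervenjak et al. (2024). The equilibrium construction uses review strategies in the manner of Radner (1985), and monitoring through one's own payoff as in Lehrer (1992). Here it must also handle unbounded costs and energy constraints.

Section 2 describes the system and Section 3 the game. Section 4 contains the results and proofs. Examples follow in Section 5, and Section 6 concludes.

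*Notations:* $[k]=\{1,\dots,k\}$ and $H_k=\sum_{j\le k}1/j$. The set of probability distributions on $\mathcal A$ is $\Delta(\mathcal A)$. For a vector $a$, we write $a^S$ for $a$ with the entries outside $S$ set to zero. Vector inequalities are componentwise. An unsubscripted $C$ is a finite constant that may change from line to line.

## 2. Problem Setup

### 2.1 Local Kalman Filter

There are $N\ge2$ processes
$$x_i(k+1)=A_ix_i(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k).$$
The initial states and all noise vectors are independent zero-mean Gaussians. The covariances of $w_i(k)$ and $v_i(k)$ are $Q_i\ge0$ and $R_i>0$. Each pair $(A_i,C_i)$ is detectable and each pair $(A_i,\sqrt{Q_i})$ is stabilizable. The spectral radii satisfy $\rho_1\ge\dots\ge\rho_N>1$. For nonempty $S\subseteq[N]$, put
$$\theta_i=\ln\rho_i^2,\qquad \theta_S=\max_{i\in S}\theta_i .$$
Sensor $i$ runs a steady-state Kalman filter with error covariance $\overline P_i$. Its packets carry the current local estimate.

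### 2.2 Communication Model

In slot $k\ge1$, sensor $i$ chooses a power $a_i(k)$ from a finite set $\mathcal A_i$ with minimum $0$ and maximum $\bar e_i>0$. Let $\mathcal A=\prod_i\mathcal A_i$. The variable $\eta_i(k)\in\{0,1\}$ indicates delivery. Given $a(k)=a$, the vector $\eta(k)$ is drawn with fresh independent randomness from a law that depends only on $a$. Define
$$q_S(a)=\Pr\big(\eta_i(k)=0\text{ for all }i\in S\mid a(k)=a\big),\qquad q_i=q_{\{i\}}.$$
We assume throughout:

- **(C1)** A silent sensor delivers nothing, and $q_{[N]}(a)>0$ for every $a$.
- **(C2)** $q_S(a)$ is nondecreasing in $a_j$ for every $j\notin S$.

One example is the signal-to-interference-and-noise-ratio (SINR) model of Ding et al. (2017),
$$q_S(a)=\prod_{i\in S}f(\gamma_i(a)),\qquad \gamma_i(a)=\frac{Lg_ia_i}{\sum_{j\ne i}g_ja_j+\sigma^2},$$
where $L,g_i,\sigma^2>0$, and $f$ is positive and strictly decreasing with $f(0)=1$. Another is the *collision channel*, with $\mathcal A_i=\{0,1\}$. There a lone transmission is lost with probability $p\in(0,1)$, and simultaneous transmissions are all lost.

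### 2.3 Remote State Estimation

The estimator adopts each received estimate and otherwise predicts. The holding time obeys
$$\tau_i(0)=0,\qquad \tau_i(k)=(1-\eta_i(k))(\tau_i(k-1)+1).$$
When transmissions do not depend on the measurements, the mean-square error is $\mathbb E\,c_i(\tau_i(k))$, where
$$c_i(t)=\operatorname{Tr}h_i^t(\overline P_i),\qquad h_i(X)=A_iXA_i'+Q_i .$$
The following facts are proved in the Appendix.

**Lemma 2.1.** *Each $c_i$ is nondecreasing. There are $\kappa\ge1$ and $\nu_i\ge0$ such that $\kappa^{-1}\phi_i\le c_i\le\kappa\phi_i$, where $\phi_i(t)=(1+t)^{\nu_i}\rho_i^{2t}$. Moreover,*
$$\phi_i(s+t)\le\phi_i(s)\phi_i(t),\qquad \sum_{u=0}^t\phi_i(u)\le\frac{\phi_i(t)}{1-\rho_i^{-2}}. \tag{1}$$

### 2.4 Problem of Interest

We ask for which processes and channels the errors can be kept bounded without a central scheduler. We then ask how much a common signal contributes, and whether selfish sensors will follow it.

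## 3. Multi-sensor Transmission Game

### 3.1 Game theoretic framework

*Players:* The players are the $N$ sensors. A mediator may send them public or private signals in every slot, but receives no information.

*Actions:* A strategy $\pi_i$ chooses $a_i(k)$ from the time $k$, the signals received by sensor $i$, private randomization, and the acknowledgements $\eta_i(1),\dots,\eta_i(k-1)$. Let $\omega$ collect all signals and private randomizations. It is independent of the processes and of the channel randomness. A *profile* $\pi$ consists of the law of $\omega$ and the $N$ strategies.

*Costs:* The long-run error and energy of player $i$ are
$$J_i(\pi)=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\,c_i(\tau_i(k)),\qquad E_i(\pi)=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\,a_i(k).$$
Given budgets $e_i^{\max}>0$, a profile is *feasible* if $E_i(\pi)\le e_i^{\max}$ for all $i$. It is *stabilizing* if every $J_i(\pi)$ is finite.

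For the converse in Theorem 4.1 only, we also admit *data-driven* schemes. In these, the power and the packet content may additionally depend on $y_i(1),\dots,y_i(k)$. The estimate $\hat x_i(k)$ may be any function of $k$, $\omega$, and the packets received so far from sensor $i$ with their arrival times. The estimator cannot distinguish silence from loss.

### 3.2 Equilibrium and Coordination

**Definition 3.1 (Correlated Equilibrium).** A feasible profile $\pi$ is a CE if $J_i(\pi_i',\pi_{-i})\ge J_i(\pi)$ for every $i$ and every strategy $\pi_i'$ with $E_i(\pi_i',\pi_{-i})\le e_i^{\max}$.

**Definition 3.2 (Pareto Optimality).** Let $\mathcal J$ be the set of $z\in\mathbb R^N$ such that $J(\pi)\le z$ for some feasible profile $\pi$. A point $z\in\mathcal J$ is Pareto optimal if no other $z'\in\mathcal J$ satisfies $z'\le z$.

## 4. Main Results

### 4.1 The Stability Region

For nonempty $S\subseteq[N]$ and $\mu\in\Delta(\mathcal A)$, define
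$$r_S(a)=-\ln q_S(a^S),\qquad r_S(\mu)=\sum_a\mu(a)r_S(a).$$
These numbers are finite and nonnegative. The stability margin is the value of the linear program
$$\Gamma=\max_{\mu\in\Delta(\mathcal A)}\ \min_{\emptyset\ne S\subseteq[N]}\big[r_S(\mu)-\theta_S\big]. \tag{2}$$

**Theorem 4.1.** *For any positive budgets, a feasible stabilizing profile exists if and only if $\Gamma>0$. More precisely:*

*(a) If $\Gamma>0$, some policy of the form in Definition 4.2 is feasible and satisfies $\sup_k\mathbb E\,c_i(\tau_i(k))<\infty$ for all $i$.*

*(b) If $\Gamma\le0$, there is $c>0$ such that every profile and every data-driven scheme, whatever its energy use, satisfies*
$$\sum_{i=1}^N\sum_{k=1}^{2n}\mathbb E\|x_i(k)-\hat x_i(k)\|^2\ge cn^2\qquad\text{for all }n\ge1 .$$

A sensor in a long outage cannot tell which other sensors share that outage. One distribution $\mu$ must therefore serve every possible set $S$.

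*Proof of (b).* Let $\mathcal G_t$ be generated by $\omega$, the initial data, the process and measurement noises at all times, and $\eta(1),\dots,\eta(t)$. For $u\ge1$, define two quantities:

- $\tilde a_i^t(u)$ is the power sensor $i$ would use in slot $t+u$ if it delivered nothing in slots $t+1,\dots,t+u-1$.
- $\tilde x_i^t(u)$ is the estimate in slot $t+u$ if nothing arrived from sensor $i$ after slot $t$.

Both are $\mathcal G_t$-measurable, because neither depends on the later deliveries of other sensors.

We first find $\varepsilon>0$ such that, for all $t\ge0$ and $T\ge1$, the event
$$B_{t,T}=\big\{\|x_i(t+T)-\tilde x_i^t(T)\|\ge\varepsilon\rho_i^T\text{ for all }i\big\}\in\mathcal G_t$$
has probability at least $1/2$. Take a unit vector $\zeta$ with $\zeta^*A_i=\lambda\zeta^*$ and $|\lambda|=\rho_i$. Stabilizability gives $\zeta^*Q_i\zeta>0$. Since $w_i(t)$ first affects the system at time $t+1$,
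$$\zeta^*\big(x_i(t+T)-\tilde x_i^t(T)\big)=\lambda^{T-1}\big(\zeta^*w_i(t)-Y\big)$$
with $Y$ independent of $w_i(t)$. The real or the imaginary part of $\zeta^*w_i(t)$ has a bounded density. Hence $\Pr(|\zeta^*w_i(t)-Y|<\varepsilon\rho_i)\le C\varepsilon$, with $C$ depending only on the processes. A union bound gives the required $\varepsilon$.

Fix $S$. As long as no member of $S$ has delivered after time $t$, its members use the powers $\tilde a_j^t(u)$. By (C2), applied slot by slot,
$$\Pr\big(\eta_j(t+u)=0\text{ for }j\in S,\ 1\le u\le T\mid\mathcal G_t\big)\ge\exp\Big(-\sum_{u=1}^Tr_S(\tilde a^t(u))\Big). \tag{3}$$

Now fix $T\le n$. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and $u$ uniformly from $[T]$, independently of each other and of the system. Let $\mu_T$ be the law of $\tilde a^t(u)$ conditional on $B_{t,T}$. This law does not depend on $S$.

Write $d_i(k)=\|x_i(k)-\hat x_i(k)\|$. If $B_{t,T}$ and the event in (3) both occur, then $d_i(t+T)\ge\varepsilon\rho_i^T$ for all $i\in S$. Jensen's inequality, conditional on $B_{t,T}$, gives
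$$\frac1n\sum_{t=0}^{n-1}\Pr\big(d_i(t+T)\ge\varepsilon\rho_i^T\big)\ge\frac12e^{-Tr_S(\mu_T)},\qquad i\in S .$$
Since $\Gamma\le0$, there are $S$ and $i\in S$ with $r_S(\mu_T)\le\theta_i$. Therefore
$$\sum_{i=1}^N\sum_{k=1}^{2n}\rho_i^{2T}\Pr\big(d_i(k)\ge\varepsilon\rho_i^T\big)\ge\frac n2,\qquad T=1,\dots,n .$$
To finish, sum over $T$ and use
$$\sum_{T\ge1}\rho_i^{2T}\mathbf 1\{d\ge\varepsilon\rho_i^T\}\le\frac{d^2}{\varepsilon^2(1-\rho_N^{-2})}.\qquad\blacksquare$$

The bound (3) treats the sensors outside $S$ as silent. The following policy makes this nearly true.

**Definition 4.2 (Correlation Policy).** Fix $\mu\in\Delta(\mathcal A)$ with rational entries of common denominator $D$, and an integer $M\ge1$.

- The mediator broadcasts a $D$-periodic sequence $b(k)\in\mathcal A$ in which each $a$ occurs $D\mu(a)$ times per period.
- Sensor $i$ is *awake* in slot $k$ if $\tau_i(k-1)\ge M$. It then uses power $b_i(k)$. Otherwise it is silent.

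Suppose $\Gamma>0$. By continuity, we can fix a rational $\mu$ and $\varepsilon>0$ with $r_S(\mu)\ge\theta_S+2\varepsilon$ for all $S$. Let $\mathcal H_t$ be the history of signals, powers and deliveries through slot $t$, and put
$$\Lambda=(M+1)^N\exp\big((\theta_1+2\varepsilon)(N+(2N+1)D)\big).$$

**Lemma 4.3.** *Let $M$ be so large that $\Lambda\le e^{\varepsilon M}$. Suppose all sensors follow the correlation policy in slots $t+1,\dots,t+T$, after an arbitrary history. If sensor $i$ is awake in slot $t+1$, then*
$$\Pr(i\text{ delivers nothing in these slots}\mid\mathcal H_t)\le\Lambda e^{-(\theta_i+\varepsilon)T}. \tag{4}$$
*There are also $C_0\ge1$ and $\lambda\in(0,1)$, independent of $t$, $T$ and the history, such that every sensor satisfies*
$$\mathbb E\big[\phi_i(\tau_i(t+T))\mid\mathcal H_t\big]\le C_0+C_0\lambda^T\phi_i(\tau_i(t)). \tag{5}$$

*Proof.* First let $T\le M$. In this window each sensor delivers at most once and wakes at most once. So there are at most $(M+1)^N$ possible delivery sequences. Fix one in which $i$ delivers nothing. It determines the set $S(k)$ of awake sensors in each slot, and always $i\in S(k)$.

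At least $T-N$ slots contain no delivery. They split into at most $2N+1$ intervals on which $S(k)$ is constant. Each such slot contributes the factor $e^{-r_{S(k)}(b(k))}$ to the probability of the sequence. On an interval of length $\ell$ with awake set $S$, counting complete periods gives
$$\sum_kr_S(b(k))\ge D\lfloor\ell/D\rfloor\, r_S(\mu)\ge(\ell-D)(\theta_i+2\varepsilon).$$
The sequence thus has probability at most $\exp(-(\theta_i+2\varepsilon)(T-N-(2N+1)D))$. Summing over sequences gives the bound $\Lambda e^{-(\theta_i+2\varepsilon)T}$.

For general $T$, sensor $i$ stays awake until it delivers. Conditioning on successive windows gives the bound $\Lambda^{\lceil T/M\rceil}e^{-(\theta_i+2\varepsilon)T}$, which implies (4).

Any sensor is awake after $M$ slots without a delivery. Hence (4) holds for every sensor, awake or not, with $\Lambda$ replaced by $\Lambda'=\Lambda e^{(\theta_1+\varepsilon)M}$. The event $\tau_i(t+T)=s<T$ requires $s$ consecutive slots without a delivery. In the remaining case there are $T$ such slots and $\tau_i(t+T)=\tau_i(t)+T$. By (1), the left side of (5) is at most
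$$\Lambda'\sum_{s\ge0}(1+s)^{\nu_i}e^{-\varepsilon s}+\Lambda'(1+T)^{\nu_i}e^{-\varepsilon T}\phi_i(\tau_i(t)).$$
This proves (5) with $\lambda=e^{-\varepsilon/2}$. $\blacksquare$

*Proof of Theorem 4.1(a).* Bounded error follows from (5) with $t=0$ and Lemma 2.1. By (4), the conditional expected length of an awake spell is at most
$$\sum_{T\ge0}\min\{1,\Lambda e^{-\theta_NT}\}=O(\ln M).$$
At most $1+n/M$ spells of one sensor begin in $n$ slots. Hence $E_i=O((\ln M)/M)$, and every budget is met for large $M$. $\blacksquare$

### 4.2 The Collision Channel

**Theorem 4.4.** *On the collision channel, a feasible stabilizing profile exists if and only if*
$$p\prod_{k=1}^N\rho_k^{2/k}<1. \tag{6}$$
*For equal spectral radii, the condition is $p\rho^{2H_N}<1$.*

*Proof.* Let $\delta_k=\theta_k/\ln(1/p)$ and $\Sigma=\sum_k\delta_k/k$, so that (6) reads $\Sigma<1$. Identify an action with its set $X$ of transmitters. Then $r_S(X)=\ln(1/p)\mathbf 1\{|X\cap S|=1\}$. Thus $\Gamma>0$ if and only if some $\mu$ satisfies
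$$\mu\{X:|X\cap S|=1\}>\delta_{\min S}\qquad\text{for all }S\ne\emptyset. \tag{7}$$

For nonempty $Y\subseteq[k]$, define
$$\psi_k(Y)=\int_0^1x^{|Y|}(1-x)^{k-|Y|}\,\frac{dx}x,$$
and set $\psi_k(Y)=0$ for all other $Y$. The factor $x^{|Y|}(1-x)^{k-|Y|}$ is the probability of obtaining $Y$ when each element of $[k]$ is kept independently with probability $x$. Hence, for nonempty $Z\subseteq[k]$ and $j\le k$,
$$\sum_{|Y\cap Z|=1}\psi_k(Y)=\int_0^1|Z|(1-x)^{|Z|-1}dx=1,\qquad \sum_{\min Y=j}\psi_k(Y)=\int_0^1(1-x)^{j-1}dx=\frac1j. \tag{8}$$

If (7) holds, multiply it by $\psi_N(S)$ and sum over $S$. By (8), we get $1\ge\mu\{X\ne\emptyset\}>\Sigma$.

Conversely, let $\Sigma<1$. Put $\delta_{N+1}=0$ and
$$\mu=\frac1\Sigma\sum_{k=1}^N(\delta_k-\delta_{k+1})\psi_k .$$
By (8), $\psi_k$ has total mass $H_k$. Since $\sum_k(\delta_k-\delta_{k+1})H_k=\Sigma$, the measure $\mu$ is a probability distribution. If $\min S=j$, then $S$ meets $[k]$ exactly when $k\ge j$. So the left side of (7) equals $\delta_j/\Sigma>\delta_j$. $\blacksquare$

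A periodic schedule that gives sensor $k$ an exclusive share $x_k$ of the slots needs $\rho_k^2p^{x_k}<1$ for every $k$, and hence $p\prod_k\rho_k^2<1$. A central scheduler needs only $p\rho_1^2<1$. With private acknowledgements, the $k$-th most unstable process counts with weight exactly $1/k$.

Next we measure the contribution of the signal. Sensors that start together already share a clock, so we let sensor $i$ be switched on at an arbitrary time $s_i\ge0$. It is silent through slot $s_i$, and $\tau_i(s_i)=0$.

Call a protocol *uniformly stable* if $\mathbb E\,c_i(\tau_i(k))$ is bounded over all switch-on times, all $i$ and all $k\ge s_i$. Call it *uncoordinated* if $a_i(s_i+u)$ depends only on $u$, the sensor's acknowledgements since switch-on, and independent private randomization. Different sensors may use different rules.

**Theorem 4.5.** *Consider the collision channel with all $\rho_i=\rho$ and $\delta=\ln\rho^2/\ln(1/p)<1$. With a mediator, uniform stability is achievable if and only if $H_N<1/\delta$. A uniformly stable uncoordinated protocol can exist only if*
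$$N\le1+\frac6\delta\Big\lceil\log_2\frac2\delta\Big\rceil\ln\frac4\delta. \tag{9}$$

*Proof.* The proof of Lemma 4.3 is unchanged if a sensor that is not yet on is treated as asleep. Together with Theorem 4.4, this gives the first claim.

Consider a uniformly stable uncoordinated protocol. Let $\tilde a_j(u)$ be the action of sensor $j$ at local time $u$ if it has never delivered, with $\tilde a_j(u)=0$ for $u\le0$. These random sequences are independent. Suppose $\min_js_j=0$, and let $Z$ count the slots $k\le T$ with $\sum_j\tilde a_j(k-s_j)=1$. The probability that nobody delivers by time $T$ is $\mathbb Ep^Z\ge p^{\mathbb EZ}$. Uniform stability bounds $\rho^{2T}p^{\mathbb EZ}$, so
$$\mathbb EZ\ge\delta T-C, \tag{10}$$
with $C$ independent of $T$ and of the switch-on times. Switching on only sensor $j$ before time $T$ gives
$$\sum_{u\le T}\mathbb E\,\tilde a_j(u)\ge\delta T-C\qquad\text{for all }T. \tag{11}$$

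Let $m=\lceil\log_2(2/\delta)\rceil$ and $T=2^mt_0$, and set $s_1=0$. Independently for each $j\ge2$, draw $r_j$ uniformly from $[m]$, and then $s_j$ uniformly from $\{0,\dots,2^{r_j}t_0-1\}$. For $t_0<k\le T$, choose $r$ with $2^{r-1}t_0<k\le2^rt_0$. By (11), for large $t_0$,
$$\Pr\big(\tilde a_j(k-s_j)=1\big)\ge\frac1m\cdot\frac{\delta k-C}{2^rt_0}\ge\frac\delta{3m}.$$
For $Y=\sum_{j\ge2}\tilde a_j(k-s_j)$, independence gives
$$\Pr(Y\le1)\le2\,\mathbb E\,2^{-Y}\le2e^{-(N-1)\delta/(6m)}.$$
Average (10) over the switch-on times, divide by $T$, and let $t_0\to\infty$. We obtain $\delta\le2^{-m}+2e^{-(N-1)\delta/(6m)}$. Since $2^{-m}\le\delta/2$, (9) follows. $\blacksquare$

### 4.3 Efficient Correlated Equilibria

We return to the game of Section 3 on a general channel, under the following strong-interference assumption.

- **(I1)** $\beta:=\min_i\min_{a_i\in\mathcal A_i}\rho_i^2\,q_i(a_i,\bar e_{-i})>1$.
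- **(I2)** $\alpha:=\min_{j\ne l}\big[q_l(\bar e^{\{j,l\}})-q_l(\bar e^{\{l\}})\big]>0$.

Both hold on the collision channel. In the SINR model, (I2) is automatic and (I1) reads $\rho_i^2f(\gamma_i(\bar e))>1$ for all $i$. In that regime, the full-power Nash equilibrium of the unconstrained one-step game in Ding et al. (2017) makes every error diverge.

**Theorem 4.6.** *Assume $\Gamma>0$, (I1) and (I2). Then $\mathcal J$ is nonempty, closed and convex. Every Pareto-optimal $z\in\mathcal J$ is the cost vector of a CE with public signals. In particular, for any positive weights, some CE minimizes the weighted sum of the errors over all feasible profiles.*

The idea is that, at a Pareto-optimal point, a profitable deviation must harm another sensor. That sensor can detect the harm from its own acknowledgements and announce it through interference. Instability then makes a short burst of jamming a severe penalty at negligible energy cost.

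We begin with a finite-horizon description of $\mathcal J$. An *$\ell$-plan* is a distribution over $N$-tuples of deterministic rules for $\ell$ slots. Each rule uses only that sensor's acknowledgements since the plan began. The mediator runs a plan by announcing a fresh sample from it. The $\ell$-plans form a finite-dimensional simplex.

For a window $t+1,\dots,t+\ell$, let $\tilde\tau_i(u)=\min\{\tau_i(t+u),u\}$ be the holding time restarted at $t$. The *score* of the window consists of the $2N$ numbers
$$\frac1\ell\sum_{u=1}^\ell c_i(\tilde\tau_i(u)),\qquad\frac1\ell\sum_{u=1}^\ell a_i(t+u),\qquad i\in[N].$$
Let $\mathcal K_\ell$ be the set of vectors that are at least the expected score of some $\ell$-plan. It is closed and convex, and so is
$$\mathcal Z=\{z:(z,e^{\max})\in\mathcal K_\ell\text{ for every }\ell\}.$$

**Lemma 4.7.** *(a) Under any profile, the powers and deliveries in a fixed window of length $\ell$ have the law generated by some $\ell$-plan. Consequently $\mathcal J\subseteq\mathcal Z$.*

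*(b) For $z\in\mathcal Z$ and every $m$, there is an $m$-plan $\sigma_m$ such that, for all $i$ and all slots $u\le m$ of the plan,*
$$\mathbb E\,c_i(\tilde\tau_i(u))\le z_i,\qquad \mathbb E\,a_i(u)\le e_i^{\max},\qquad \sum_{v=1}^m\phi_i(v)\Pr(\tilde\tau_i(v)=v)\le\frac{\kappa z_i}{1-\rho_i^{-2}}. \tag{12}$$

*Proof.* (a) Condition on $\omega$ and on the deliveries before the window. Each sensor then follows a deterministic rule of its own later acknowledgements, which proves the first claim. Restarting a holding time cannot increase the cost. Averaging the expected scores of consecutive windows, and using that $\mathcal K_\ell$ is closed and convex, gives $\mathcal J\subseteq\mathcal Z$.

(b) Run from time $0$ an $n$-plan with expected score at most $(z,e^{\max})$. Draw $t$ uniformly from $\{0,\dots,n-m\}$. By (a), the window $t+1,\dots,t+m$ defines an $m$-plan. It satisfies the first two bounds up to the factor $n/(n-m+1)$. It satisfies the third up to the same factor, because (1) gives
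$$\sum_{t=0}^{n-m}\sum_{v=1}^m\phi_i(v)\mathbf 1\{\tau_i(t+v)\ge v\}\le\sum_{k=1}^n\sum_{v\le\tau_i(k)}\phi_i(v)\le\frac\kappa{1-\rho_i^{-2}}\sum_{k=1}^nc_i(\tau_i(k)).$$
Let $n\to\infty$ along a subsequence on which these $m$-plans converge. $\blacksquare$

We also use the Hoeffding–Azuma inequality in the following form. Suppose $Y_1,\dots,Y_n\in[0,W]$, and each has conditional mean at most $y$ given the past. Then their average is at least $y+s$ with probability at most $e^{-2ns^2/W^2}$. The symmetric lower-tail bound also holds.

*Proof of Theorem 4.6.* Fix $z\in\mathcal Z$ and the plans $\sigma_m$. Call a slot *safe* if all sensors are instructed to follow the correlation policy of Lemma 4.3, using their true holding times. Choose an integer $K$ with $\beta^K>\rho_1^2$, and put $W_m=\max_j\max\{c_j(m),\bar e_j\}$. By Lemma 2.1,
$$m^2W_m\beta^{-Km}\to0. \tag{13}$$

**Step 1: the profile.** An *epoch of order $m$* has three phases. The integers $G$ and $n=n_m$ are chosen in Step 2, with $G$ independent of $m$.

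1. *Work.* There are $mn$ rounds. Each is a fresh run of $\sigma_m$ followed by $G$ safe slots. Sensor $j$ *complains* if its average cost score over these runs exceeds $z_j+1/m$, or if its average energy score exceeds $e_j^{\max}+1/m$.

2. *Alarm.* For each ordered pair $j\ne l$ there are $n$ rounds. Each is one probe slot followed by $G$ safe slots. In the probe, $l$ uses full power, $j$ uses full power if it complains and is silent otherwise, and all other sensors are silent. Sensor $l$ is *alarmed* if it complains itself, or if for some $j$ its loss frequency in these probes exceeds $q_l(\bar e^{\{l\}})+\alpha/2$.

3. *Penalty.* There are $n$ rounds. Each begins with $Km$ slots in which alarmed sensors use full power and the others follow the correlation policy. It ends with $GKm$ safe slots.

Complaints and alarms are erased when the epoch ends. The length of the epoch is $T_m=m^2n+O(mn)$. Here and below, implied constants do not depend on $m$ or $n$.

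The $s$-th epoch has order $m_s$, where $m_s\to\infty$ so slowly that $T_{m_s}/s\to0$. The ratio of consecutive epoch end times then tends to $1$. Since costs and powers are nonnegative, upper and lower limits of their time averages can be computed at epoch ends.

**Step 2: costs when everyone obeys.** Fix $i$ and let $V(k)=\phi_i(\tau_i(k))\ge1$. In a run starting after slot $t$, we have $\tau_i(t+u)=\tilde\tau_i(u)$ unless $\tilde\tau_i(u)=u$. In the latter case $\tau_i(t+u)=\tau_i(t)+u$. Hence
$$\mathbb E\big[c_i(\tau_i(t+u))\mid\mathcal H_t\big]\le z_i+\kappa V(t)\phi_i(u)\Pr(\tilde\tau_i(u)=u). \tag{14}$$
With (12), this gives $\mathbb E[V(t+m)\mid\mathcal H_t]\le CV(t)$, where $C$ does not depend on $m$. Also, any single slot multiplies $V$ by at most $\phi_i(1)$.

Choose $G$ so that $C_0\lambda^G\max\{C,\phi_i(1)\}\le1/2$ for all $i$. Then $C_0(\lambda^G\phi_i(1))^{Km}\le1/2$ as well. By (5), every round of any phase, running from time $t$ to time $t'$, satisfies
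$$\mathbb E[V(t')\mid\mathcal H_t]\le C_0+\tfrac12V(t). \tag{15}$$
Thus $\mathbb EV\le2C_0$ at all round boundaries. By (12) and (14), each run has expected total cost at most $mz_i+O(1)$. Every other slot of the first two phases has expected cost $O(1)$.

Let $F$ be the event that some sensor is alarmed in the epoch. The scores of the runs are i.i.d., with means bounded by (12). If nobody complains, each probe by $l$ is lost with probability $q_l(\bar e^{\{l\}})$. Therefore
$$\Pr(F)\le2Ne^{-2n/(mW_m^2)}+N^2e^{-n\alpha^2/2}.$$

Outside $F$, everyone follows the correlation policy throughout the penalty phase. By (5), this case contributes $O(mn)$ to the expected cost.

To bound the contribution of $F$, let $t_0,\dots,t_{n-1}$ be the times at which the penalty rounds start. Since $F$ is determined at $t_0$, (15) gives
$$\mathbb E[\mathbf 1_FV(t_r)]\le2C_0\big(\Pr(F)+2^{-r}\big).$$
By (1), the total cost of round $r$ is at most $\Xi_mV(t_r)$, for some $\Xi_m$ independent of $n$ and $i$. So $F$ contributes at most $2C_0\Xi_m(n\Pr(F)+2)$. Choose $n=n_m$ so large that this is at most $n$ and that $Ne^{-n\alpha^2/2}\le1/2$.

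The epoch now has expected cost at most $m^2nz_i+O(mn)$ and expected energy at most $m^2ne_i^{\max}+O(mn)$. Hence the profile is feasible and $J\le z$. With Lemma 4.7(a), this proves $\mathcal J=\mathcal Z$, so $\mathcal J$ is closed and convex. It is nonempty by Theorem 4.1. From now on let $z$ be Pareto optimal, so that $J=z$.

**Step 3: complaints are costly to a deviator.** Let sensor $i$ use an arbitrary strategy. Let $\chi_s$ be the probability that some $j\ne i$ complains in epoch $s$. Let $U_s$ be the expected total cost of $i$ in that epoch.

Condition on a history through the work phase in which some $j\ne i$ complains. By (C2) and (I2), each $l\notin\{i,j\}$ loses each of its probes with $j$ with conditional probability at least $q_l(\bar e^{\{l\}})+\alpha$. This holds whatever $i$ does, since it can only add interference. So all sensors other than $i$ become alarmed with probability at least $1-Ne^{-n\alpha^2/2}\ge1/2$.

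When they do, (I1) shows that in each penalty round $i$ delivers nothing for $Km$ slots with conditional probability at least $(\beta/\rho_i^2)^{Km}$. Its cost in the last of these slots is then at least $\kappa^{-1}\rho_i^{2Km}$. Therefore $U_s\ge\chi_sn\beta^{Km}/(2\kappa)$, where $m=m_s$. By (13),
$$T_{m_s}W_{m_s}\chi_s\le\varepsilon_sU_s\qquad\text{with }\varepsilon_s\to0. \tag{16}$$

**Step 4: no deviation is profitable.** Suppose the deviation respects the budget of $i$, and the lower limit $z_i'$ of its expected average cost is less than $z_i$. Put $z_j'=z_j$ for $j\ne i$. Take epoch end times $t\to\infty$ along which the average cost of $i$ tends to $z_i'$. Summing over the epochs completed by $t$, we have $\sum_sU_s=O(t)$. Then (16) gives
$$\sum_sT_{m_s}W_{m_s}\chi_s=o(t). \tag{17}$$

For $j\ne i$, the complaint rule bounds the expected average cost score in epoch $s$ by $z_j+1/m_s+W_{m_s}\chi_s$. The same bound holds for energy, with $e_j^{\max}$ in place of $z_j$. For sensor $i$, the restarted costs and the energy in the runs sum to at most its true totals.

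Fix $\ell$, and cut every run of length $m$ into $\lfloor m/\ell\rfloor$ windows of length $\ell$. These windows cover $t-o(t)$ slots, and cutting cannot increase restarted costs. By (17) and the preceding bounds, the average of their expected scores is at most $(z',e^{\max})+o(1)$. By Lemma 4.7(a), this average lies in $\mathcal K_\ell$. Hence $(z',e^{\max})\in\mathcal K_\ell$ for every $\ell$. This means $z'\in\mathcal Z=\mathcal J$, which contradicts Pareto optimality. The profile is therefore a CE.

Finally, $\mathcal J$ is a nonempty closed subset of the nonnegative orthant. A sum with positive weights attains its minimum on $\mathcal J$, and every minimizer is Pareto optimal. $\blacksquare$

**Remark 4.8.** Under (I1) and (I2), a stabilizing CE exists if and only if $\Gamma>0$. Selfishness therefore does not shrink the stability region. The penalties are also credible. After any finite history, the next epoch starts with finite holding times, so the same proof applies with different implied constants.

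## 5. Examples

Consider two sensors in the SINR model, with powers $\{0,1\}$, $L=g_i=1$, $\sigma^2=1/4$, $f(\gamma)=e^{-\gamma/4}$ and equal spectral radii. A lone packet is lost with probability $e^{-1}$. Each of two simultaneous packets is lost with probability $e^{-1/5}$.

By symmetry, an optimal $\mu$ in (2) puts mass $y$ on $(1,1)$ and $(1-y)/2$ on each lone transmission. Then $r_{\{i\}}(\mu)=(1+y)/2$ and $r_{\{1,2\}}(\mu)=1-3y/5$. The best choice is $y=5/11$, where both equal $8/11$. Table 1 compares the resulting thresholds.

**Table 1.** Stability thresholds in the SINR example.

| Policy | Stable if and only if |
|---|---|
| Both sensors always at full power | $\rho<e^{1/10}\approx1.105$ |
| Alternating slots | $\rho<e^{1/4}\approx1.284$ |
| Best policy with private acknowledgements | $\rho<e^{4/11}\approx1.439$ |

For $e^{1/10}<\rho<e^{4/11}$, both errors diverge under constant full power. In this range Theorem 4.6 gives a stabilizing Pareto-optimal CE for any positive budgets.

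Table 2 evaluates Theorem 4.5.

**Table 2.** Largest uniformly stabilizable number of identical sensors on the collision channel.

| $\delta$ | Round robin | Any uncoordinated protocol | Correlation policy |
|---|---|---|---|
| 0.10 | 9 | at most 1,107 | 12,366 |
| 0.05 | 19 | at most 3,156 | about $2.7\times10^8$ |

These numbers concern finiteness of the error, not its size. The collision channel delivers at most one packet per slot. Under any policy, even a centralized one, some holding time is thus at least $N-1$ in every slot $k\ge N-1$.

## 6. Conclusion

For memoryless channels satisfying (C1) and (C2), the linear program (2) decides whether remote estimation can be stabilized with private acknowledgements. On the collision channel it reduces to $p\prod_k\rho_k^{2/k}<1$. Under (I1) and (I2), a mediator that observes nothing can sustain every Pareto-optimal long-run outcome as an exact equilibrium. The equilibrium result is an existence theorem for undiscounted costs and acknowledgement-based strategies. Discounted costs, measurement-dependent deviations and channels with memory are not covered.

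## Appendix A. Properties of the cost function

*Proof of Lemma 2.1.* Put $X=h_i(\overline P_i)$. The steady-state measurement update is
$$\overline P_i=X^{1/2}\big(I+X^{1/2}C_i'R_i^{-1}C_iX^{1/2}\big)^{-1}X^{1/2}\le X .$$
Since $h_i$ is monotone, $c_i$ is nondecreasing. Stabilizability and $\rho_i>1$ force $Q_i\ne0$. Hence $X\ne0$, and the same formula gives $c_i(0)>0$.

Let $J$ be the largest size of a Jordan block of $A_i$ with eigenvalue of modulus $\rho_i$, and set $\nu_i=2(J-1)$. Then $\|A_i^t\|^2$ lies between two positive constant multiples of $\phi_i(t)$. Both inequalities in (1) follow directly from the definition of $\phi_i$. Therefore
$$c_i(t)=\operatorname{Tr}\big(A_i^t\overline P_i(A_i')^t\big)+\sum_{l<t}\big\|A_i^l\sqrt{Q_i}\big\|_F^2\le C\phi_i(t).$$

For the lower bound, choose $U$ so that $B=A_i-\sqrt{Q_i}\,U$ has spectral radius less than one. Telescoping gives
$$A_i^t=B^t+\sum_{l<t}A_i^l\sqrt{Q_i}\,UB^{t-1-l}.$$
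By the Cauchy–Schwarz inequality, $\|A_i^t\|\le C+C\sqrt{c_i(t)}$. Since $c_i(t)\ge c_i(0)>0$, we conclude that $\phi_i(t)\le Cc_i(t)$. $\blacksquare$
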